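\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}

\title{Caterpillars on a Budget:\\ Non-Branching Test-Time Algorithms Are Near-Optimal at Every Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time search with a language model can be viewed as exploring a Markov chain that may be rewound to any state seen so far. Azarmehr, Behnezhad and Ghafari proved that the \emph{expected} time to reach a target is minimized by a non-branching algorithm, whose search tree is a caterpillar. We extend their theorem from the expectation to the probability of success within any fixed budget.

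We prove that, on every chain and for every $B$, a caterpillar with $3B$ steps succeeds at least as often as any rewinding algorithm with $B$ steps. When the success probability tends to $0$ or to $1$, the factor $3$ improves to $e/(e-1)+o(1)\approx 1.582$, and no factor below $e/(e-1)$ works at any success probability. With no extra budget, a caterpillar achieves a $1/(\ln B+O(1))$ fraction of the optimal success probability, which is tight up to the additive constant. The last guarantee also holds for the expected score of the best state found, for arbitrary nonnegative scores.
\end{abstract}

\section{Introduction}

Chain-of-Thought \citep{wei}, repeated sampling \citep{monkeys} and Tree-of-Thoughts \citep{yao} all spend computation at inference time by growing a tree of partial solutions. They differ in the shape of that tree. \citet{cat} compared all possible shapes in the model of Markov chains with rewinding \citep{rewinding}. Their main theorem says that the expected number of generations needed to reach a target is minimized by a \emph{non-branching} algorithm, Caterpillar of Thoughts (CaT). It holds a single state, samples a successor, and either moves to that successor or discards it for good.

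A deployed system usually has a hard limit on the number of generations, and is judged by its success rate within that limit. A fixed budget is also the setting of the question that opens the paper of \citet{cat}. Their theorem gives only weak information about it. If some algorithm succeeds with probability $p$ in $B$ steps, then restarting it reaches the target in expected time at most $B/p$. By Markov's inequality, CaT reaches success probability $p$ after $B/(p(1-p))$ steps. This overhead is at least $4$, and it diverges both on hard problems ($p\to0$) and under strict reliability requirements ($p\to1$). Moreover, the optimality proof uses the fact that the best state to expand does not depend on the time, which is false under a deadline. So we ask: \emph{how much can branching help when the budget is fixed?}

\subsection{Our Contributions}

\paragraph{The Budgeted Algorithm:}
Fix a chain with initial state $x_0$ and target $z$. Let $V_B$ be the largest probability with which a rewinding algorithm obtains $z$ within $B$ steps. Let $C_u(x)$ be the largest probability with which a non-branching algorithm started at $x$ obtains $z$ within $u$ steps, and write $C_u=C_u(x_0)$. Algorithm~\ref{alg:main} attains $C_t$. It differs from CaT only in the value that it uses to compare two states.

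\begin{algorithm}[h]
\caption{Budgeted Caterpillar}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} an initial state $x_0$ and a budget $t$
\STATE $x^*\gets x_0$
\FOR{$u=t-1,t-2,\dots,0$}
\STATE draw a successor $g$ of $x^*$
\IF{$C_u(g)>C_u(x^*)$}
\STATE $x^*\gets g$
\ENDIF
\ENDFOR
\RETURN $x^*$
\end{algorithmic}
\end{algorithm}

Our main theorem compares it with all rewinding algorithms. Let $H_n=\sum_{j=1}^n1/j$.

\begin{theorem}\label{thm:main}
For every Markov chain and every integer $B\ge1$:
\begin{enumerate}
\item[(a)] $C_{3B}\ge V_B$.
\item[(b)] If $c>e/(e-1)$, then $C_{\lceil cB\rceil}\ge V_B$ whenever $V_B\le\delta_c$ or $V_B\ge1-\delta_c$, where $\delta_c>0$ depends only on $c$.
\item[(c)] $C_B\ge V_B/(1+H_B)$.
\end{enumerate}
\end{theorem}

Thus each quantile of the hitting time of each algorithm is matched by a caterpillar, up to a factor of $3$. The theorem rests on a trade-off between the two budgets.

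\begin{theorem}\label{thm:tradeoff}
Let $1\le B\le t$ and $C_t<1$. Put $L=H_t-H_{t-B}$ and $h=\ln\frac1{1-C_t}$. Then
\begin{enumerate}
\item[(i)] $V_B\le Lh$;
\item[(ii)] if $L\le1$, then $V_B<1$ and $\ln\frac1{1-V_B}\le Lh+\ln(h+2)+5$.
\end{enumerate}
\end{theorem}

\paragraph{Matching Lower Bounds:}
Under a deadline, caterpillars are no longer exactly optimal, and the harmonic sum $L$ is the right coefficient.

\begin{theorem}\label{thm:lb}
Let $1\le B\le t$, $L=H_t-H_{t-B}$ and $\lambda>0$. There is a chain with $O(t)$ states on which
\[
C_t\le1-e^{-\lambda}
\qquad\text{and}\qquad
V_B\ge1-\exp\Bigl(-\lambda\Bigl(L-\frac{8}{\sqrt{t-B+1}}\Bigr)\Bigr).
\]
\end{theorem}

Taking $t=B$ and $\lambda\to0$ shows that the supremum of $V_B/C_B$ over all chains lies between $H_B-8$ and $H_B+1$. Next take $t=\lceil cB\rceil$ with $1<c<e/(e-1)$. The coefficient of $\lambda$ tends to $\ln\frac{c}{c-1}>1$ as $B\to\infty$. So for every $p\in(0,1)$ and all large $B$, there is a chain with $V_B\ge p>C_{\lceil cB\rceil}$.

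Table~\ref{tab:summary} summarizes the overheads. One gap remains: for a fixed $p\in(0,1)$ we do not determine the best factor, but only place it in $[e/(e-1),3]$.

\begin{table}[h]
\centering
\caption{The factor by which a caterpillar's budget must grow to match an arbitrary rewinding algorithm that has success probability $p$.}\label{tab:summary}
\medskip
\begin{tabular}{lccc}
\toprule
 & $p\to0$ & every $p\in(0,1)$ & $p\to1$\\
\midrule
\citet{cat} with Markov's inequality & $\sim\frac1p$ & $\frac1{p(1-p)}$ & $\sim\frac1{1-p}$\\[3pt]
Upper bound (Theorem~\ref{thm:main}) & $\frac e{e-1}+o(1)$ & $3$ & $\frac e{e-1}+o(1)$\\[3pt]
Lower bound (Theorem~\ref{thm:lb}) & $\frac e{e-1}$ & $\frac e{e-1}$ & $\frac e{e-1}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques:}
For the expected time, a set of observed states is worth exactly as much as its best member. Under a deadline it can be worth more, because different states are useful at different times. We therefore put a price on each remaining step. A state is \emph{covered} if the price of each step is at least the state's average yield over some time window attached to that step. The main point is that the window lengths are required to be monotone. This requirement can be maintained when a new state is drawn, at an expected cost no greater than the price of the step just used. It also forces the prices to sum to at least $1$ if the target is covered at the end. For success probabilities near $1$ we use a second, exponential potential.

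Time-indexed relaxations, charging arguments and exponential potentials all have precedents in the bandit literature, which we discuss in Appendix~\ref{app:related}. Our proofs use no external results.

\section{Preliminaries}

\paragraph{The Formal Model:}
We use the model of \citet{cat}. There is a finite, fully observable Markov chain $M=(\Omega,P)$, an initial state $x_0$ and a target $z$. We assume $x_0\ne z$, since otherwise there is nothing to prove.

\begin{definition}[Rewinding and Non-branching Algorithms]
In step $k=1,2,\dots$, a \emph{rewinding algorithm} chooses a parent $x$ from $S_{k-1}=\{x_0,\dots,x_{k-1}\}$ and receives a fresh sample $x_k\sim P(x,\cdot)$. The choice may be adaptive and randomized. The algorithm is \emph{non-branching} if the parent in step $k+1$ is always either $x_k$ or the parent in step $k$.
\end{definition}

Extra steps never hurt, so an algorithm with budget $B$ may be assumed to take exactly $B$ steps. Then $V_B$ is the maximum of $\Pr[z\in S_B]$.

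We say that a non-branching algorithm \emph{holds} its next parent. Once it generates $z$ it may as well hold $z$ forever. Suppose that it holds $x$ with $u+1$ steps left, and draws $g$. It must continue from $x$ or from $g$ with $u$ steps left. By induction,
\begin{equation}\label{eq:rec}
C_0(x)=\mathbf 1[x=z],\qquad
C_{u+1}(x)=\E_{g\sim P(x,\cdot)}\max\{C_u(x),C_u(g)\}\quad(u\ge0),
\end{equation}
and Algorithm~\ref{alg:main} returns $z$ with probability $C_t$.

We set $C_u(x)=0$ for $u<0$. Then $C_u(x)$ is nondecreasing in $u$, and
\begin{equation}\label{eq:super}
\E_{g\sim P(x,\cdot)}\max\{C_u(x),C_u(g)\}\le C_{u+1}(x)\qquad\text{for all }u\in\mathbb Z.
\end{equation}
From now on $1\le B\le t$, $y^+=\max\{y,0\}$, and
\[
Q_u(x)=1-C_u(x),\qquad a=t-B+1,\qquad L=H_t-H_{t-B}=\sum_{j=a}^t\frac1j .
\]
Comparing the sum with an integral gives $\ln(1+B/a)\le L\le\frac1a+\ln\frac ta$, and $L\le\ln\frac t{t-B}$ if $t>B$.

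\section{Markov Chains with a Fixed Budget}

\subsection{The Harmonic Bound}

In this subsection we prove Theorem~\ref{thm:tradeoff}(i) and Theorem~\ref{thm:main}(c).

We count time backwards: \emph{slot} $s\ge1$ is the step taken when $s$ steps remain. We also use artificial slots $-t,\dots,0$, which are never played. For a state $x$, a slot $s$ and an integer window length $b\ge1$, define
\[
f_x(s,b)=\frac{C_{s+b-1}(x)}{b}.
\]
For intuition, suppose that each draw from $x$ wins with a tiny probability $\varepsilon$ and is otherwise useless, and that a win leads to $z$ after $s-1$ further steps. Then slot $s$ is the last slot in which $x$ is useful, and $f_x(s,b)\approx\varepsilon$ for each fixed $b$. In general, \eqref{eq:super} gives
\begin{equation}\label{eq:f}
\E_{g\sim P(x,\cdot)}\max\{f_x(s,b),f_g(s,b)\}\le f_x(s+1,b).
\end{equation}

\begin{definition}[Covering Prices]
A \emph{price vector of horizon $\tau\ge0$} is a nonnegative vector $\rho=(\rho_{-t},\dots,\rho_\tau)$. Its total is $|\rho|=\sum_s\rho_s$. It \emph{covers} a state $x$ if there are integers
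\[
t\ge\alpha_{-t}\ge\alpha_{-t+1}\ge\dots\ge\alpha_\tau\ge1
\]
such that $f_x(s,\alpha_s)\le\rho_s$ for every $-t\le s\le\tau$.
\end{definition}

The key lemma says that the price of the current slot pays for covering the state drawn in it.

\begin{lemma}\label{lem:step}
Let $\rho$ have horizon $\tau\ge1$ and cover $x$, and let $g\sim P(x,\cdot)$. There is a price vector $\rho'$ of horizon $\tau-1$, depending on $g$, such that $\rho'$ covers $g$, $\rho'_s\ge\rho_s$ for all $s\le\tau-1$, and $\E|\rho'|\le|\rho|$.
\end{lemma}

\begin{proof}
Let $(\alpha_s)$ witness that $\rho$ covers $x$. Put $\beta_\tau=\alpha_\tau$. For $s=\tau-1,\dots,-t$, let $\beta_s$ be an element of $\{\beta_{s+1},\alpha_s\}$ that minimizes $f_x(s,\cdot)$. If $\beta_{s+1}\le\alpha_{s+1}$, then $\beta_{s+1}\le\alpha_s$, and so $\beta_{s+1}\le\beta_s\le\alpha_s$. By downward induction, $(\beta_s)$ is nonincreasing in $s$ and takes values in $\{1,\dots,t\}$. It does not depend on $g$.

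Write $\mu_s=f_x(s,\beta_s)$. The choice of $\beta_s$ ensures that
\begin{equation}\label{eq:mu}
\mu_s\le\rho_s\quad(s\le\tau),\qquad\qquad\mu_s\le f_x(s,\beta_{s+1})\quad(s\le\tau-1).
\end{equation}
Now define
\[
\rho'_s=\max\{\rho_s,\ f_g(s,\beta_{s+1})\}\qquad(-t\le s\le\tau-1).
\]
The shifted sequence $(\beta_{s+1})_s$ witnesses that $\rho'$ covers $g$. By the two inequalities in \eqref{eq:mu},
\[
\rho'_s-\rho_s=\bigl(f_g(s,\beta_{s+1})-\rho_s\bigr)^+
\le\max\{f_g(s,\beta_{s+1}),f_x(s,\beta_{s+1})\}-\mu_s .
\]
By \eqref{eq:f}, the expectation of the right side is at most $f_x(s+1,\beta_{s+1})-\mu_s=\mu_{s+1}-\mu_s$. These bounds telescope:
\[
\E|\rho'|\le(|\rho|-\rho_\tau)+\mu_\tau-\mu_{-t}\le|\rho|.\qedhere
\]
\end{proof}

When time runs out, the artificial slots account for the value of every covered state.

\begin{lemma}\label{lem:end}
If $\rho$ has horizon $0$ and covers $x$, then $|\rho|\ge C_0(x)$.
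\end{lemma}

\begin{proof}
Let $(\alpha_s)$ be a witness. Let $j\ge1$ be the least integer with $\alpha_{-j}\le j$; it exists because $\alpha_{-t}\le t$. For $0\le i<j$ we have $\alpha_{-i}\ge i+1$, by the minimality of $j$ when $i\ge1$ and trivially when $i=0$. By monotonicity we also have $\alpha_{-i}\le\alpha_{-j}\le j$. Hence
\[
\rho_{-i}\ge\frac{C_{\alpha_{-i}-i-1}(x)}{\alpha_{-i}}\ge\frac{C_0(x)}{j}.
\]
Summing over these $j$ values of $i$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:linear}
Run any rewinding algorithm for $B$ steps. Let $R=\max_{x\in S_B}C_0(x)$ and $\overline C=\frac1t\sum_{u=0}^{t-1}C_u$. Then
\[
\E\,(R-\overline C)^+\le L\,C_t .
\]
\end{theorem}

\begin{proof}
For $-t\le s\le B$, put $\alpha_s=\min\{t,t-s+1\}$ and $\rho^{(0)}_s=f_{x_0}(s,\alpha_s)$. This vector has horizon $B$ and covers $x_0$. A slot $s\ge1$ has price $C_t/(t-s+1)$, so these slots contribute $LC_t$. A slot $s\le0$ has price $C_{s+t-1}/t$, so the artificial slots contribute $\overline C$. Thus $|\rho^{(0)}|=LC_t+\overline C$.

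Suppose that $\rho^{(k)}$ has horizon $B-k\ge1$ and covers every state of $S_k$. Condition on the history and on the parent $x\in S_k$ chosen in step $k+1$, and let $\rho^{(k+1)}$ be given by Lemma~\ref{lem:step}. It covers $x_{k+1}$. It also covers every state of $S_k$, since deleting the last slot and raising prices preserve covering. Therefore $\rho^{(B)}$ covers all of $S_B$, and $\E|\rho^{(B)}|\le LC_t+\overline C$.

Lemma~\ref{lem:end} gives $|\rho^{(B)}|\ge R$. The prices of the artificial slots never decrease, so $|\rho^{(B)}|\ge\overline C$ as well. Hence $\E\max\{R,\overline C\}\le LC_t+\overline C$, which is the claim.
\end{proof}

So far we have used nothing about $C_0(\cdot)$ except that it is nonnegative. We may therefore replace the indicator of the target by any score, such as the output of a reward model.

\begin{corollary}\label{cor:score}
Let $\sigma:\Omega\to[0,\infty)$, and start the recursion \eqref{eq:rec} from $C_0(\cdot)=\sigma$. Then Algorithm~\ref{alg:main} returns a state of expected score $C_t$, and every rewinding algorithm satisfies
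\[
\E\max_{x\in S_B}\sigma(x)\le(1+L)\,C_t .
\]
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:rec} by induction on $t$. For the second, Theorem~\ref{thm:linear} gives $\E R\le\overline C+LC_t$, and $\overline C\le C_t$.
\end{proof}

Taking $t=B$ and $\sigma(x)=\mathbf 1[x=z]$ proves Theorem~\ref{thm:main}(c).

We now return to the target objective for the rest of the paper. To remove the additive $1$ from the factor $1+L$, we use the fact that the average failure rate $-\frac1u\ln Q_u(x)$ is nondecreasing in $u$. Appendix~\ref{app:proofs} contains the short proof.

\begin{lemma}\label{lem:ifra}
For $x\ne z$ and $0\le u\le t$, we have $Q_u(x)\ge Q_t(x)^{u/t}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(i)]
Here $R=\mathbf 1[z\in S_B]$. Applied to an optimal algorithm, Theorem~\ref{thm:linear} says that $V_B(1-\overline C)\le LC_t$. If $C_t=0$, then $\overline C=0$ and $V_B=0$. Otherwise $h>0$, and Lemma~\ref{lem:ifra} gives
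\[
1-\overline C=\frac1t\sum_{u=0}^{t-1}Q_u(x_0)\ge\frac1t\sum_{u=0}^{t-1}e^{-hu/t}\ge\int_0^1e^{-hy}\,dy=\frac{C_t}{h}.
\]
Hence $V_B\le Lh$.
\end{proof}

\subsection{Computing \texorpdfstring{$C_u(x)$}{C}}

If $P$ has $m$ nonzero entries, then \eqref{eq:rec} computes all values $C_u(x)$ with $0\le u\le t$ in $O(tm)$ arithmetic operations. In contrast, the direct dynamic program for $V_B$ ranges over subsets of $\Omega$. Like CaT, Algorithm~\ref{alg:main} keeps two states at a time, and needs only an exact comparison of their values. We do not study noisy comparisons here.

The values $C_u(x)$ cannot be replaced by the optimal expected hitting times $\opt(x)$ that guide CaT. Let $x_0$ move with equal probability to a state $v$ or to the start of a deterministic path that reaches $z$ in $d$ steps. Let $v$ move to $z$ with probability $1/(d+3)$ and otherwise stay in place. Then $\opt(x_0)\le d+2<d+3=\opt(v)$. So CaT never moves to $v$, and it cannot succeed within $d$ steps. Yet $V_2>0$. Since $d$ is arbitrary, no constant factor makes Theorem~\ref{thm:main}(a) true for CaT itself.

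\subsection{The Necessity of Branching}

We now prove Theorem~\ref{thm:lb}. The chain is a path of lotteries in which deeper lotteries have better odds but earlier deadlines. A branching algorithm walks down the path and then retreats as the deadlines pass. A caterpillar cannot retreat. We enforce the deadlines by long deterministic paths, as \citet[Appendix A.3]{gkmr} do for bandits.

Let $n=\lfloor\sqrt t\rfloor$. For $1\le m\le n$, define a weight and a deadline by
\[
\lambda_m=\frac{\lambda}{m(m+1)},\qquad D_m=n-m+m^2\le t .
\]
The states are $w_0,\dots,w_n$ and $y_0,\dots,y_t$, with $x_0=w_n$ and $z=y_0$. The states $w_0$ and $y_0$ are absorbing, and $y_d$ moves to $y_{d-1}$ for $d\ge1$. For $m\ge1$, a draw from $w_m$ \emph{loses} with probability $e^{-\lambda_m}$ and yields $w_{m-1}$. Otherwise it \emph{wins} and yields $y_{t-D_m}$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider a non-branching algorithm with budget $t$. Call a draw from $w_m$, $m\ge1$, \emph{timely} if it is made in a step $j\le D_m$, and give it weight $\lambda_m$. Success requires a timely win.

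We claim that the timely draws have total weight at most $\lambda$ in every run. Suppose that the last one is from $w_m$ in step $j\le D_m$. Since the algorithm does not branch, the parents in steps $1,\dots,j$ run through $w_n,\dots,w_m$ in order, each at least once. Set aside one draw from each $w_i$ with $i>m$. At most $D_m-(n-m)=m^2$ draws remain, each of weight at most $\lambda_m$. The total weight is thus at most
\[
\sum_{i>m}\lambda_i+m^2\lambda_m\le\frac{\lambda}{m+1}+\frac{\lambda m}{m+1}=\lambda .
\]
The process $\mathbf 1[\text{no timely win so far}]\cdot\exp(\text{timely weight so far})$ is a martingale with initial value $1$. So the probability of no timely win is at least $e^{-\lambda}$, and $C_t\le1-e^{-\lambda}$.

Next we bound $V_B$. Let $r=\lceil\sqrt a\rceil$. If $r>n$, then $\sqrt t<\sqrt a+1$. In this case $L\le\frac1a+\ln\frac ta\le3/\sqrt a$, and the claimed bound is vacuous. So assume $r\le n$.

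With budget $B$, a win from $w_m$ can be followed to $z$ if it occurs by step $E_m=D_m-a+1$. Our algorithm follows the first win to $z$. Until a win occurs, it uses this schedule:
\begin{enumerate}
\item Draw once from each of $w_n,\dots,w_r$. The draw from $w_m$ is in step $n-m+1$, which is at most $E_m$ because $m^2\ge a$.
\item Keep drawing from $w_r$ through step $E_r$.
\item For $m=r+1,\dots,n$, draw from $w_m$ in steps $E_{m-1}+1,\dots,E_m$.
\end{enumerate}
Every win in this schedule is early enough. Since $E_m-E_{m-1}=2m-2$, the schedule has $2m-1$ draws from each $w_m$ with $m>r$. The failure probability is therefore at most $e^{-\lambda\Lambda}$, where
\[
\Lambda=\sum_{m=r+1}^n\frac{2m-1}{m(m+1)}=\sum_{m=r+1}^n\Bigl(\frac2m-\frac3{m(m+1)}\Bigr)\ge2\ln\frac{n+1}{r+1}-\frac3{r+1}.
\]
Finally, $n+1\ge\sqrt t$ and $\sqrt a\le r+1\le\sqrt a+2$ give $\Lambda\ge\ln\frac ta-\frac7{\sqrt a}\ge L-\frac8{\sqrt a}$.
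\end{proof}

\section{High Success Probabilities}

The bound $V_B\le Lh$ says nothing once $h\ge1/L$. In this section we bound the failure probability directly, and then complete the proof of Theorem~\ref{thm:main}.

\subsection{An Exponential Potential}

\begin{definition}[Exponential Potential]
For $\theta>0$ and $x\in\Omega$, let
\[
Z_\theta(x)=\max_{u\in\mathbb Z,\ u\le t}e^{-\theta(t-u)}Q_u(x).
\]
\end{definition}

Recall that $Q_u(x)=1$ for $u<0$. So the maximum is attained and is positive. The potential is nonincreasing in $\theta$, and
\begin{equation}\label{eq:Z}
Z_\theta(x_0)\ge1-C_t,\qquad Z_\theta(z)=e^{-\theta(t+1)} .
\end{equation}

\begin{lemma}\label{lem:Z}
If $0\le\zeta\le Z_\theta(x)$ and $g\sim P(x,\cdot)$, then $\E\min\{\zeta,Z_\theta(g)\}\ge e^{-\theta}\zeta$.
\end{lemma}

\begin{proof}
Let $u$ attain the maximum in $Z_\theta(x)$. Every state $y$ satisfies $Z_\theta(y)\ge e^{-\theta(t-u+1)}Q_{u-1}(y)$. By \eqref{eq:super},
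\begin{align*}
\E\min\{Z_\theta(x),Z_\theta(g)\}
&\ge e^{-\theta(t-u+1)}\,\E\min\{Q_{u-1}(x),Q_{u-1}(g)\}\\
&\ge e^{-\theta(t-u+1)}Q_u(x)=e^{-\theta}Z_\theta(x).
\end{align*}
The lemma follows because $\min\{\zeta,Z_\theta(g)\}\ge\frac{\zeta}{Z_\theta(x)}\min\{Z_\theta(x),Z_\theta(g)\}$.
\end{proof}

\begin{corollary}\label{cor:square}
We have $1-C_{3B}\le8(1-V_B)^2$.
\end{corollary}

\begin{proof}
Let $t=3B$ and $q=1-C_t$. We may assume $q>0$. Put $w=\sqrt{q/2}$ and choose $\theta>0$ with $e^{-\theta B}=w$. Along a run of an optimal algorithm with budget $B$, let $\zeta_0=q$ and $\zeta_{k+1}=\min\{\zeta_k,Z_\theta(x_{k+1})\}$.

By \eqref{eq:Z} and induction, $\zeta_k\le Z_\theta(x)$ for all $x\in S_k$. So Lemma~\ref{lem:Z} applies in every step, and $\E\zeta_B\ge wq$. On the other hand, $\zeta_B\le q$ always, and $\zeta_B\le Z_\theta(z)\le w^3$ on success. Hence $wq\le q(1-V_B)+w^3$, that is,
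\[
1-V_B\ge w-\frac{w^3}{q}=\frac w2=\sqrt{q/8}.\qedhere
\]
\end{proof}

To obtain the coefficient $L$ in Theorem~\ref{thm:tradeoff}(ii), we lower $\theta$ adaptively during the run. We give that proof in Appendix~\ref{app:proofs}.

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (c) was derived from Corollary~\ref{cor:score}.

For (a), let $t=3B$. We may assume $C_t<1$. If $V_B\ge7/8$, then Corollary~\ref{cor:square} gives $1-C_t\le1-V_B$. Suppose that $V_B\le7/8$. We have $L\le\ln\frac32<0.41$ and $\frac87\ln8<2.38$. The convexity of $y\mapsto\ln\frac1{1-y}$ on $[0,7/8]$ and Theorem~\ref{thm:tradeoff}(i) give
\[
\ln\frac1{1-V_B}\le\frac{8\ln8}{7}\,V_B\le2.38\cdot0.41\cdot h\le h .
\]
So $V_B\le C_t$ in this case too.

For (b), let $t=\lceil cB\rceil$. Then $L\le L_0:=\ln\frac c{c-1}<1$. Suppose that $C_t<V_B$. Then $C_t<1$, so Theorem~\ref{thm:tradeoff} applies. In particular, $v=\ln\frac1{1-V_B}$ is finite, and $v>h\ge0$. The two parts of that theorem yield
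\[
1-e^{-v}\le L_0v\qquad\text{and}\qquad v\le L_0v+\ln(v+2)+5 .
\]
The first inequality fails for all sufficiently small $v>0$, and the second fails for all sufficiently large $v$. Both thresholds depend only on $c$. Hence $\delta_c<V_B<1-\delta_c$ for some $\delta_c>0$ depending only on $c$.
\end{proof}

\appendix

\section{Comparison to Related Work}\label{app:related}

\paragraph{Expected Time and Index Policies:}
The closest work is that of \citet{cat}, from which we take the problem and the notion of a non-branching algorithm. Their result is exact for the mean. Ours covers every deadline, where Theorem~\ref{thm:lb} rules out an exact analogue. Rewinding can be viewed as a branching bandit \citep{weiss} in which a pulled arm returns itself together with one new arm. Index rules are optimal for discounted branching bandits, for the expected time until one of several chains hits a target \citep{golf}, and for bandits with exponential utility \citep{dpr}. Our potential $Z_\theta$ is in the spirit of the exponential-utility criterion. None of these objectives imposes a hard deadline.

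\paragraph{Finite-Horizon Bandits:}
\citet{gkmr} and \citet{ma} approximate finite-horizon Markovian bandits through time-indexed linear programs. Our slot prices resemble dual variables of such programs, and the idea of adjusting charges along a run goes back to \citet{weber}. Policies that never return to an abandoned arm lose only a constant factor for Bayesian bandits \citep{fm,gm}, but can lose an unbounded factor for general Markovian rewards \citep{gkmr}. In these models the set of arms is fixed, and pulling an arm destroys its old state. With rewinding, every draw adds a state and all old states remain available.

\paragraph{Extra Samples and Failure Rates:}
Asking how many extra samples allow an online rule to match a stronger benchmark is the theme of competition complexity for prophet inequalities; see, for example, \citet{brustle}. There, accepting a sample ends the process, whereas here it changes the distribution of later samples. The property in Lemma~\ref{lem:ifra} is known in reliability theory as \emph{increasing failure rate on average}. \citet{bc} proved it for first-passage times of stochastically monotone chains with monotone paths. We need it for optimal values, where the policy changes with the budget, so we prove it directly.

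\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ifra}]
The case $u=0$ holds because $Q_0(x)=1$. For $u\ge1$, it suffices to show that
\begin{equation}\label{eq:ifra}
Q_{u+1}(x)\le Q_u(x)^{(u+1)/u}\qquad\text{for all }x\in\Omega\text{ and }u\ge1 .
\end{equation}
By \eqref{eq:rec}, $Q_{u+1}(x)=\E Y$, where $Y=\min\{Q_u(x),Q_u(g)\}$ and $g\sim P(x,\cdot)$. Inequality \eqref{eq:ifra} is trivial for $x=z$, so let $x\ne z$. We use induction on $u$.

For $u=1$, we have $Y=0$ if $g=z$, and $Y\le Q_1(x)$ otherwise. Since $\Pr[g\ne z]=Q_1(x)$, this gives $Q_2(x)\le Q_1(x)^2$.

For $u\ge2$, the induction hypothesis says that $Q_u(y)^{(u-1)/u}\le Q_{u-1}(y)$ for every state $y$. Therefore
\[
Y=Y^{1/u}\,Y^{(u-1)/u}\le Q_u(x)^{1/u}\min\{Q_{u-1}(x),Q_{u-1}(g)\}.
\]
Taking expectations gives $Q_{u+1}(x)\le Q_u(x)^{1/u}\,Q_u(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(ii)]
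Let $\kappa=\ln(h+2)$ and $\ell_k=\sum_{j=k}^{B-1}\frac1{a+j}$, so that $1\ge L=\ell_0\ge\dots\ge\ell_B=0$. Along a run of an optimal algorithm with budget $B$, define positive numbers $\zeta_k$ and $\theta_k$ as follows, writing $\eta_k=\ln(1/\zeta_k)\ge0$:
\begin{align*}
\zeta_0&=e^{-h},&\zeta_{k+1}&=\min\{\zeta_k,\ Z_{\theta_k}(x_{k+1})\},\\
\theta_0&=\frac{h+\kappa}{a},&\theta_{k+1}&=\min\Bigl\{\theta_k,\ \frac{\eta_{k+1}+\kappa}{a+k+1}\Bigr\}.
\end{align*}
Both sequences are nonincreasing, and lowering $\theta$ can only raise $Z_\theta$. So \eqref{eq:Z} and induction give
\begin{equation}\label{eq:inv}
\zeta_k\le Z_{\theta_k}(x)\ \text{ for all }x\in S_k,\qquad\text{and}\qquad\theta_k(a+k)\le\eta_k+\kappa .
\end{equation}
We track the quantity
\begin{align*}
W_k(\theta)&=e^{-\kappa\ell_k}\,\zeta_k^{\ell_k-1}\,\bigl(\zeta_k-e^{-\theta(a+k)}\bigr)^+\\
&=e^{-(\eta_k+\kappa)\ell_k}\,\bigl(1-e^{-(\theta(a+k)-\eta_k)}\bigr)^+ .
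\end{align*}

\emph{Drawing a state.}
Condition on the history and on the parent chosen in step $k+1$. By \eqref{eq:inv} and Lemma~\ref{lem:Z}, $\E\zeta_{k+1}\ge e^{-\theta_k}\zeta_k$. Jensen's inequality then gives
\[
\E\bigl(\zeta_{k+1}-e^{-\theta_k(a+k+1)}\bigr)^+\ge e^{-\theta_k}\bigl(\zeta_k-e^{-\theta_k(a+k)}\bigr)^+ .
\]
Since $\ell_{k+1}\le1$ and $\zeta_{k+1}\le\zeta_k$, we also have $\zeta_{k+1}^{\ell_{k+1}-1}\ge\zeta_k^{\ell_{k+1}-1}$. Using $\ell_k-\ell_{k+1}=1/(a+k)$ and then \eqref{eq:inv}, we obtain
\begin{equation}\label{eq:draw}
\E\,W_{k+1}(\theta_k)\ge\exp\Bigl(\frac{\eta_k+\kappa}{a+k}-\theta_k\Bigr)W_k(\theta_k)\ge W_k(\theta_k).
\end{equation}

\emph{Lowering $\theta$.}
Suppose that $\theta_{k+1}<\theta_k$. Then $\theta_{k+1}(a+k+1)-\eta_{k+1}=\kappa$. By \eqref{eq:inv} and $\eta_{k+1}\ge\eta_k$,
\[
\kappa<\theta_k(a+k+1)-\eta_{k+1}\le\kappa+\theta_0 .
\]
On $[\kappa,\infty)$, the derivative of $y\mapsto\ln(1-e^{-y})$ is at most $1/(e^\kappa-1)=1/(h+1)$. The second expression for $W$ therefore gives
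\begin{equation}\label{eq:lower}
W_{k+1}(\theta_{k+1})\ge e^{-\theta_0/(h+1)}\,W_{k+1}(\theta_k).
\end{equation}
This inequality also holds trivially when $\theta_{k+1}=\theta_k$.

\emph{The endpoints.}
Initially, $W_0(\theta_0)=e^{-(h+\kappa)L}(1-e^{-\kappa})\ge\frac12e^{-Lh-\kappa}$. At the end, $a+B=t+1$ and $\ell_B=0$, so
\[
W_B(\theta_B)=\bigl(1-e^{-\theta_B(t+1)}/\zeta_B\bigr)^+\le1 .
\]
By \eqref{eq:Z} and \eqref{eq:inv}, this quantity vanishes if $z\in S_B$. Applying \eqref{eq:draw} and \eqref{eq:lower} for $k=0,\dots,B-1$, we get
\[
1-V_B\ge\E\,W_B(\theta_B)\ge\frac12\exp\Bigl(-Lh-\kappa-\frac{B\theta_0}{h+1}\Bigr).
\]
Finally, $\ln(1+B/a)\le L\le1$ and $\kappa\le h+1$ imply
\[
\frac{B\theta_0}{h+1}=\frac Ba\cdot\frac{h+\kappa}{h+1}\le2(e-1).
\]
Since $2(e-1)+\ln2<5$, we conclude that $V_B<1$ and $\ln\frac1{1-V_B}\le Lh+\ln(h+2)+5$.
\end{proof}

\end{document}
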